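# Cluster-DAGs Without Arrows: A Complete Algorithm and a Dichotomy for Groupwise Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts can often say which variables belong together without being able to say how the groups act on each other. Cluster-PC and methods based on tiers need these directions as input. We show that complete causal discovery remains tractable without them. Suppose that only the clusters are given, and that the unknown graph between them is acyclic. We give a polynomial-time algorithm that finds every causal relation implied by this knowledge and the Markov equivalence class, also when there are latent confounders inside clusters. We then prove that acyclicity is unique in this respect. For every finite or infinite list of forbidden feedback patterns between clusters, complete orientation is coNP-hard unless the list is empty or excludes all cycles. In particular, the essential graph under type consistency cannot be computed in polynomial time unless P = NP. With confounding between clusters, possible causes can still be found in polynomial time, whereas recognizing definite causes is coNP-complete.

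## 1 Introduction

Conditional independencies determine a causal graph only up to Markov equivalence (Spirtes et al., 2000). Background knowledge can narrow down the equivalence class. To use it fully, one needs a *complete* algorithm, which reports every causal relation that the remaining graphs have in common.

Knowledge about groups of variables is often the easiest kind to obtain. A Cluster-DAG, or C-DAG (Anand et al., 2023), consists of a partition of the variables and an acyclic graph on its parts. Ruiz de Vargas et al. (2026) use it as background knowledge and prove that their algorithm Cluster-PC is complete. They argue that C-DAGs are more flexible than tiers, and propose cluster graphs with cycles as a next step.

A C-DAG asks three things of an expert: the clusters, the absence of feedback between them, and the arrows. The clusters may come from a database of pathways, while the arrows may be the object of the study. We therefore ask how much of a C-DAG can be dropped before complete discovery becomes intractable. The arrows can be dropped entirely. Once they are, no weaker ban on feedback patterns can take the place of acyclicity.

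- **The arrows are not needed.** Our algorithm Cluster-Order takes the clusters and any set of known arrows, possibly none. It finds all possible and all definite causes among $n$ variables in time $O(n^5)$, and it allows latent confounding within clusters (Theorem 1).
- **Acyclicity is the only tractable ban on feedback patterns.** We classify all assumptions of the form "these patterns do not occur between clusters". Apart from the empty assumption and acyclicity, each makes complete orientation coNP-hard (Theorem 2). This is our main result. It settles the complexity of the t-essential graph of Brouillard et al. (2022).
- **Confounding between clusters separates possible from definite causes.** The former remain tractable and the latter become coNP-complete (Theorem 3).
- **A fully specified cluster graph with cycles** is tractable if it has no cycle of length two, and coNP-complete in general (Proposition 2).

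### 1.1 Related work

**Background knowledge with given directions.** Meek (1995) gives complete rules for known edge orientations, and Bang & Didelez (2023) study tiers. With latent variables, completeness is known for tiers without confounding between them (Andrews et al., 2020) and for local knowledge (Wang et al., 2023). Venkateswaran & Perković (2024) and Bang & Didelez (2025) give sound procedures for wider classes. A recent preprint shows that the problem with general background knowledge and latent variables is NP-hard (arXiv:2612.24476). Our Theorem 2 involves no latent variables, and the knowledge in Theorem 3 is only an unordered partition.

**Groups without given directions.** The closest work is Brouillard et al. (2022). They assume that all edges between two types of variables point the same way, without saying which way. They give sound but incomplete orientation rules, and obtain the complete answer by enumeration. Types inferred from metadata are studied in arXiv:2612.20973. Parviainen & Kaski (2017), Wahl et al. (2024) and Anand et al. (2025) take the graph between the groups as the target of discovery. Our target is the graph on the individual variables.

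**Techniques.** Our ordering subroutine adapts sink removal (Dor & Tarsi, 1992) and the feasibility test for AND/OR precedence constraints (Möhring et al., 2004). Critical sets come from Fang & He (2020). The latent case builds on Zhang (2008). The dichotomy uses two classical tools: amplification by lexicographic graph products, and the product Ramsey theorem.

**Research gap.** We know of no earlier complete polynomial-time algorithm for unordered clusters, and of no classification of the groupwise assumptions that admit one.

### 1.2 Preliminaries on equivalence classes

Let $V$ be a set of $n$ variables. For $X\ne Y$, we say that $X$ *causes* $Y$ in a graph if there is a directed path from $X$ to $Y$. A *topological order* is a linear order $\prec$ of $V$ with $u\prec v$ for every edge $u\to v$.

Latent confounding is represented by maximal ancestral graphs (MAGs; Richardson & Spirtes, 2002). We assume no selection bias, so edges are directed or bidirected. We write $u \ast\!\!\to v$ for an edge with an arrowhead at $v$. A graph is *ancestral* if $u \ast\!\!\to v$ implies that $v$ does not cause $u$. It is *maximal* if any two non-adjacent vertices are m-separated by some set.

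Throughout, $P$ is the oracle output of PC or FCI, that is, the CPDAG of a class of DAGs or the partial ancestral graph (PAG) of a class of MAGs. The graphs in the class are its *members*. The graph $P$ has their common skeleton, shows each tail and arrowhead that they all share, and has circles elsewhere. We read an undirected edge of a CPDAG as ∘–∘.

## 2 Clusters without arrows

**Definition 1 (Cluster graph, consistency).** Let $\mathcal C$ be a partition of $V$ into clusters. The *cluster graph* $G/\mathcal C$ has an arrow $A\to B$ between distinct clusters if $G$ has an edge $a\to b$ with $a\in A$ and $b\in B$. Let $K$ be a set of known arrows between clusters. A member $G$ is *consistent* if $G/\mathcal C$ together with $K$ is acyclic.

We consider three settings, which differ in the members allowed:

- **Setting I:** DAGs.
- **Setting II:** MAGs whose bidirected edges lie within clusters.
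- **Setting III:** all MAGs.

In Setting I with $K$ equal to the true C-DAG, the consistent members are those described by Cluster-PC. Setting II with $K$ a total order is the tiered knowledge of Andrews et al. (2020). Our main interest is $K=\emptyset$.

Even this case is informative. Take the CPDAG $a-b-c-a'$ with clusters $\{a,a'\}$, $\{b\}$ and $\{c\}$. The edge $a\to b$ would force $b\to c\to a'$ and close a cycle of clusters. Hence $b\to a$, and likewise $c\to a'$.

### 2.1 Comparison to other assumptions on feedback

An expert who doubts acyclicity may still be willing to exclude some kinds of feedback.

**Definition 2 (Feedback assumption).** A *pattern* is a finite strongly connected digraph with at least two nodes and no loops. It *occurs* in a digraph $H$ if it has a homomorphism to $H$, that is, a map of nodes that sends arrows to arrows. The map need not be injective. A *feedback assumption* is any finite or infinite set $\mathcal L$ of patterns. We write $\mathcal F(\mathcal L)$ for the class of loopless digraphs in which no pattern of $\mathcal L$ occurs. A DAG $G$ *satisfies* $\mathcal L$ if $G/\mathcal C\in\mathcal F(\mathcal L)$.

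Forbidding all cycles gives acyclicity. Forbidding only the cycle of length two gives the type consistency of Brouillard et al. (2022). One may also forbid short cycles, odd cycles, or three clusters that all influence each other directly. Acyclic cluster graphs satisfy every feedback assumption.

## 3 Causal discovery without arrows

A member is consistent exactly when it has a topological order that respects $K$ and keeps each cluster together. We therefore search over orders.

### 3.1 The orders of an equivalence class

A *requirement* $(v,S)$ asks that $v$ precede at least one element of $S\subseteq V$. The *requirements of $P$* are:

1. $(v,\{u\})$ for each edge $v\to u$ of $P$;
2. $(v,\{u,u'\})$ for any two non-adjacent neighbors $u,u'$ of $v$ whose edges both have a circle at $v$.

For an order $\prec$, define $G_\prec$ on the skeleton of $P$ as follows. For adjacent $u\prec v$, put $u\leftrightarrow v$ if $P$ has an arrowhead at $u$, and $u\to v$ otherwise.

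**Proposition 1 (Orders of an equivalence class).** *Let $P$ be a CPDAG or a PAG. An order $\prec$ is a topological order of some member if and only if it meets the requirements of $P$. In that case $G_\prec$ is such a member.*

The proof is in Appendix B.1. The background knowledge adds two kinds of requirements:

3. $(a,\{b\})$ for all $a\in A$ and $b\in B$ with $A\to B$ in $K$;
4. in Setting II only, $(u,\{v\})$ for each edge $u \ast\!\!\to v$ of $P$ between different clusters.

Let $R$ be the set of all these requirements. An order is *valid* if it meets $R$ and every cluster is an interval of it.

### 3.2 Cluster-Order

**Definition 3 (Critical set).** The set $\mathrm{crit}(X,Y)$ consists of the vertices $x_1$ on walks $X=x_0,x_1,\dots,x_k=Y$ in $P$, with $k\geq 1$, such that

- no edge between $x_i$ and $x_{i+1}$ has an arrowhead at $x_i$, and
- $x_{i-1}$ and $x_{i+1}$ are distinct and non-adjacent for $0<i<k$.

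> **Algorithm 1: Cluster-Order**
>
> **Subroutine** $\mathrm{Peel}(R')$. Apply the following steps as long as possible.
> 1. Mark an unmarked variable $v$ if, for every $(v,S)\in R'$, the set $S$ contains a deleted variable or a marked variable of the cluster of $v$.
> 2. Delete a cluster whose variables are all marked.
>
> Succeed if all clusters have been deleted.
>
> **Main procedure.** For each ordered pair $X\neq Y$, let $W=\mathrm{crit}(X,Y)$.
> 1. If $\mathrm{Peel}(R\cup\{(X,W)\})$ fails, report "$X$ does not cause $Y$".
> 2. If $\mathrm{Peel}(R\cup\{(w,\{X\}):w\in W\})$ fails, report "$X$ causes $Y$". In Setting III, run this step only if $X$ and $Y$ share a cluster.

**Theorem 1 (Cluster-Order is sound and complete).** *A consistent member exists if and only if $\mathrm{Peel}(R)$ succeeds. If one exists, then:*

*(i) In all three settings, "$X$ does not cause $Y$" is reported if and only if it holds in every consistent member.*

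*(ii) In Settings I and II, "$X$ causes $Y$" is reported if and only if it holds in every consistent member. In Setting III this is true for $X$ and $Y$ in the same cluster.*

*Given $P$, the running time is $O(n^3)$ per pair.*

The proof is in Appendix B.2. An edge between $X$ and $Y$ has a tail at $X$ exactly when $X$ causes $Y$. So in Settings I and II the algorithm finds, in particular, every edge mark shared by the consistent members.

**Remark 1 (Independence tests).** The clusters alone also shorten the search for $P$ in Setting I. Take a valid topological order of the true DAG. If $X\prec Y$ are non-adjacent, the other predecessors of $Y$ separate them. It therefore suffices to condition on whole clusters together with part of the cluster of $Y$, leaving out $X$. With $r$ clusters of size at most $k$, this takes at most $n^2 2^{r+k}$ tests, however dense the graph is.

## 4 The limits of groupwise background knowledge

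### 4.1 A dichotomy for feedback assumptions

Fix a feedback assumption $\mathcal L$. The input of the problem $\mathrm{Orient}(\mathcal L)$ is a CPDAG, a partition, and adjacent variables $X,Y$. It is promised that some member satisfies $\mathcal L$. The question is whether every such member contains $X\to Y$.

**Theorem 2 (Dichotomy).** *If $\mathcal L$ is empty, or if $\mathcal F(\mathcal L)$ is the class of acyclic digraphs, then $\mathrm{Orient}(\mathcal L)$ can be solved in polynomial time. For every other $\mathcal L$ it is coNP-hard. This holds even if the CPDAG is a disjoint union of undirected paths and triangles, and a member satisfying $\mathcal L$ is supplied.*

The proof is in Appendix C. It distinguishes two cases, according to whether the strong components allowed by $\mathcal L$ can contain arbitrarily many pairwise adjacent clusters. If they cannot, we turn an unsatisfiable formula into many pairwise adjacent clusters in one strong component. If they can, a Ramsey argument turns it into many clusters joined in both directions, and these contain a forbidden pattern.

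**Corollary 1 (Type consistency).** *Deciding whether an edge is oriented in the t-essential graph is coNP-complete. Unless P = NP, no orientation rules that run in polynomial time are sound and complete for type consistency.*

Hardness is the case of Theorem 2 in which $\mathcal L$ is the cycle of length two. A type-consistent member with the opposite orientation certifies a negative answer.

**Remark 2 (Scope).** It matters that Definition 2 does not count clusters. For $k\ge2$, the statement "every strong component has at most $k$ clusters" is not a feedback assumption, and it is tractable for fixed $k$. In each round of Peel, one tries every union of at most $k$ remaining clusters as a single cluster. The proof of Lemma 1 carries over.

### 4.2 Confounding between clusters

The restriction on Setting III in Theorem 1(ii) cannot be removed unless P = NP.

**Theorem 3 (Definite causes under confounding).** *In Setting III it is coNP-complete to decide whether $X$ causes $Y$ in every consistent member. This holds even if $K=\emptyset$, the variables $X$ and $Y$ are adjacent, and a consistent member is supplied.*

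### 4.3 Given cluster graphs with cycles

Suppose that the expert supplies the entire cluster graph $H$, possibly with cycles (Ferreira & Assaad, 2025). As for a C-DAG, every arrow of $H$ must come from an edge. We assume no time-series structure.

**Proposition 2 (Cyclic cluster graphs).** *Suppose that some member of a CPDAG has $G/\mathcal C=H$. Whether all such members contain $X\to Y$ can be decided in polynomial time if $H$ has no cycle of length two. In general the problem is coNP-complete.*

Theorem 3 and Proposition 2 are proved in Appendix D.

## 5 Conclusion

An acyclic clustering can be used completely and efficiently even when none of its arrows is known. Among all nonempty lists of forbidden feedback patterns, only those that enforce acyclicity have this property, unless P = NP. This gives a computational reason for the acyclicity in the definition of a C-DAG.

Our results assume an independence oracle, and we have not studied finite samples. Selection variables remain to be treated, as does knowledge of which particular pairs of clusters are confounded. It would also be interesting to extend the dichotomy to assumptions that count clusters, such as the one in Remark 2.

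## A Definitions and known results

A *collider path* is a path all of whose interior vertices are colliders. It is *inducing* if every interior vertex causes an endpoint. A path $\langle\theta,\dots,\rho,\beta,\gamma\rangle$ with at least three edges is *discriminating for $\beta$* if $\theta$ and $\gamma$ are non-adjacent, and every vertex strictly between $\theta$ and $\beta$ is a collider and a parent of $\gamma$.

We use the following results.

- **(F1)** An ancestral graph is maximal if and only if no inducing path joins two non-adjacent vertices (Richardson & Spirtes, 2002, Theorem 4.2).
- **(F2)** Two MAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders, and agree on whether $\beta$ is a collider on every path that is discriminating for $\beta$ in both. This criterion is due to Spirtes and Richardson; see Zhang (2008).
- **(F3)** If a PAG contains $u \ast\!\!\to v$ and an edge between $v$ and $w$ with a circle at $v$, then it contains $u \ast\!\!\to w$ (Zhang, 2008, Lemma A.1).
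- **(F4)** In a PAG, turn every ∘→ into →, and orient the subgraph of ∘–∘ edges as a DAG without unshielded colliders. The result is a member (Zhang, 2008, Theorem 2).
- **(F5)** For all $k$ and $c$ there is a $g$ with the following property. Color the triples $(I_1,I_2,I_3)$ of two-element subsets of $[g]=\{1,\dots,g\}$ with $c$ colors. Then there are $k$-element sets $J_1,J_2,J_3\subseteq[g]$ such that all triples with $I_h\subseteq J_h$ for $h=1,2,3$ have the same color. This is the product Ramsey theorem (Graham et al., 1990).

We write $TT_\tau$ for the transitive tournament on $\tau$ nodes. Every tournament on $2^{\tau-1}$ nodes contains $TT_\tau$: pick a node, and recurse on the larger of its in- and out-neighborhoods.

## B Soundness and completeness of Cluster-Order

### B.1 Proof of Proposition 1

A topological order of a member meets the requirements of the first kind. If it violated one of the second kind, the member would have an unshielded collider at $v$, whose arrowheads would appear in $P$.

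Conversely, let $\prec$ meet the requirements. Suppose first that $P$ is a CPDAG. Then $G_\prec$ is an acyclic orientation of $P$. No new v-structure uses two undirected edges, by the second kind of requirement. None uses a directed and an undirected edge, because $P$ is closed under Meek's first rule. So $G_\prec$ is a member.

Now let $P$ be a PAG. Let $N$ arise from $P$ by turning ∘→ into → and orienting ∘–∘ along $\prec$. If $u$ ∘–∘ $v$ ∘–∘ $u'$ and $u,u'\prec v$, then $u$ and $u'$ are adjacent, and by (F3) their edge is ∘–∘. So $N$ is a member by (F4). The definitions give:

(∗) Every directed edge of $G_\prec$ is in $N$, and every arrowhead of $N$ is in $G_\prec$.

*Step 1: $G_\prec$ is ancestral.* Its directed edges follow $\prec$. If $u\leftrightarrow v$ with $u\prec v$, then the arrowhead at $u$ is in $P$, hence in $N$. So $u$ does not cause $v$ in $N$, and by (∗) it does not cause $v$ in $G_\prec$.

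*Step 2: every collider path of $G_\prec$ with non-adjacent endpoints has a subsequence with the same endpoints that is a collider path in $P$.*

Take a shortest subsequence $\langle v_0,\dots,v_k\rangle$ with these endpoints that is a collider path in $G_\prec$. Suppose that some interior vertex has an arrowhead on this path that is not in $P$. Let $v$ be the $\prec$-first such vertex. Let $p$ be its neighbor across that edge, and $x$ its other neighbor on the path. Then $p\prec v$, and in $P$ the edge between them has a circle at $v$.

If $x \ast\!\!\to v$ is in $P$, then so is $x \ast\!\!\to p$, by (F3). Otherwise $x$ has the same two properties as $p$, and the requirements make $x$ and $p$ adjacent. In both cases we can skip $v$, and by minimality the result is not a collider path. So the edge between $x$ and $p$ has a tail at an interior vertex. In the first case this vertex is $x$. In the second we may assume so by symmetry. Thus $x\to p$ in $G_\prec$, and $x$ is interior.

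Index the path so that $x=v_{i-1}$, $v=v_i$ and $p=v_{i+1}$. Let $s\geq1$ be least such that $v_s,\dots,v_{i-1}$ are all parents of $p$ in $G_\prec$, and put $a=v_{s-1}$.

We claim that $a$ and $p$ are non-adjacent. An edge between them would have an arrowhead at $p$, by Step 1 and $a \ast\!\!\to v_s\to p$. They are not both endpoints, since the endpoints are non-adjacent. Jumping from $a$ to $p$ would therefore give a shorter collider path, unless $a$ is interior and $a\to p$. That contradicts the choice of $s$.

Let $Z$ m-separate $a$ and $p$ in the members. The vertices $v_s,\dots,v_{i-1}$ precede $p$, and hence $v$. By the choice of $v$, their arrowheads on the path are in every member. By (∗) they are parents of $p$ in $N$. Blocking the paths $\langle a,v_s,\dots,v_j,p\rangle$ in $N$, for $j=s,\dots,i-1$ in turn, shows that they all lie in $Z$. The last of these paths is blocked in every member, so every member contains $x\to p$.

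Now consider $\langle a,v_s,\dots,x,v,p\rangle$. Because of the circle at $v$, some member has $v\to p$. There $v$ is a non-collider, so $v\in Z$. Another member has $p \ast\!\!\to v$. There $v\to x\to p$ is impossible, so $v$ is a collider and $v\notin Z$. This contradiction proves Step 2.

*Step 3: $G_\prec$ is a member.* By Step 2 and (∗), an inducing path between non-adjacent vertices of $G_\prec$ would yield one in $N$. So $G_\prec$ is a MAG by (F1). By Step 2 and (∗), it has the same unshielded colliders as $N$.

Let $\langle\theta,\dots,\rho,\beta,\gamma\rangle$ be discriminating for $\beta$ in both graphs. If $\beta$ is a collider in $N$, it is one in $G_\prec$ by (∗). Suppose that it is a collider only in $G_\prec$. Then $N$ contains $\beta\to\gamma$ or $\beta\to\rho\to\gamma$, so all interior vertices cause $\gamma$ in $N$. Step 2 now gives an inducing path between $\theta$ and $\gamma$ in $N$, contradicting (F1). By (F2), $G_\prec$ is equivalent to $N$. ∎

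### B.2 Proof of Theorem 1

**Lemma 1 (Peeling).** *$\mathrm{Peel}(R')$ succeeds if and only if some order meets $R'$ and has every cluster as an interval.*

*Proof.* If it succeeds, list the clusters in reverse order of deletion, and each cluster in reverse order of marking. For each requirement $(v,S)$, the element of $S$ that allowed $v$ to be marked comes after $v$.

Conversely, let $\prec$ be such an order, and suppose that Peel stops early. Take the $\prec$-last undeleted cluster and its $\prec$-last unmarked variable $v$. Every variable after $v$ is deleted, or is marked and in the cluster of $v$. Since $\prec$ meets $R'$, the variable $v$ can be marked, a contradiction. ∎

**Lemma 2 (Critical sets).** *In any member, $X$ causes $Y$ if and only if $X\to w$ for some $w\in\mathrm{crit}(X,Y)$.*

*Proof.* A shortest directed path in an ancestral graph has no chords, so it is a walk as in Definition 3. Conversely, no interior vertex of such a walk is a collider in any member, since $P$ displays all unshielded colliders. So $x_0\to x_1$ forces $x_i\to x_{i+1}$ for all $i$. ∎

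*Proof of Theorem 1.* If $\prec$ is valid, then $G_\prec$ is a consistent member by Proposition 1. In Setting II, the fourth kind of requirement ensures that it has no bidirected edge between clusters.

Conversely, let $G$ be consistent. List the clusters in a topological order of $G/\mathcal C$ together with $K$, and list each cluster in any topological order of the subgraph it induces. The result is a topological order of $G$, and it is valid by Proposition 1. With Lemma 1, this proves the first statement.

Let $W=\mathrm{crit}(X,Y)$. For $w\in W$, the graph $G_\prec$ contains $X\to w$ exactly when $X\prec w$. By Lemma 2, for valid $\prec$:

(∗∗) $X$ causes $Y$ in $G_\prec$ if and only if $X$ precedes some element of $W$.

(i) If a valid order meets $(X,W)$, then $X$ causes $Y$ in a consistent member by (∗∗). Conversely, if $X$ causes $Y$ in a consistent member, its valid orders meet $(X,W)$ by Lemma 2.

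(ii) If a valid order puts all of $W$ before $X$, then by (∗∗) there is a consistent member in which $X$ does not cause $Y$. Conversely, let $G$ be such a member. Build a valid order from $G$ as above, listing the non-descendants of $X$ first within the cluster of $X$.

- If $Y$ lies in this cluster, then $Y\prec X$. So $X$ does not cause $Y$ in $G_\prec$, and all of $W$ precedes $X$ by (∗∗).
- In Settings I and II, each $w\in W$ has $w \ast\!\!\to X$ in $G$, by Lemma 2. It is therefore a non-descendant of $X$ in the same cluster, or a parent of $X$ in another cluster. Again $w\prec X$.

Lemma 1 turns these equivalences into (i) and (ii).

The requirements have total size $O(n^3)$. Peel runs in time linear in this size if we keep, for each variable, a count of its unmet requirements. Breadth-first search over ordered pairs of adjacent vertices finds $W$ in time $O(n^3)$. ∎

## C Proof of the dichotomy

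If $\mathcal L$ is empty, the answer can be read from the CPDAG. The acyclic case is Theorem 1. Let $\mathcal F=\mathcal F(\mathcal L)$ be any other class. It has four properties.

- **(H1)** If $H$ has a homomorphism to a digraph in $\mathcal F$, then $H\in\mathcal F$. In particular, $\mathcal F$ is closed under subgraphs.
- **(H2)** A digraph is in $\mathcal F$ if and only if all its strong components are, because the image of a pattern is strongly connected.
- **(H3)** For some $\ell\geq2$, the directed cycle of length $\ell$ is in $\mathcal F$, because $\mathcal F$ contains a digraph with a cycle.
- **(H4)** For some $m\geq3$, no digraph in $\mathcal F$ has $m$ nodes joined pairwise in both directions. Any $m$ at least the size of one pattern in $\mathcal L$ will do.

We reduce from the unsatisfiability of a 3-CNF formula $\varphi$. An *occurrence* $(j,i)$ is position $i$ of clause $j$. All constants below depend only on $\mathcal L$.

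Each gadget is an undirected path or triangle on fresh variables. The disjoint union of the gadgets is a CPDAG. Its members orient each path without colliders and each triangle without a cycle.

### C.1 First case: for some $\tau$, no strongly connected digraph in $\mathcal F$ contains $TT_\tau$

**Construction.** The gadget $\mathrm{Fork}(B;A,A')$ is a path $a-b-a'$ with $a\in A$, $b\in B$ and $a'\in A'$. Every member has $B\to A$ or $B\to A'$ in its cluster graph. The gadget $\mathrm{Arrow}(B,A)=\mathrm{Fork}(B;A,A)$ thus forces $B\to A$. We call $a\leftarrow b\to a'$ the *outward* orientation.

Put $t=\tau-1$. A *word* is a sequence of at most $t$ occurrences. We use clusters $Z$ and $E$, a cluster $T_w$ for each word $w$, and clusters $U_{w,j}$ and $U'_{w,j}$ for each word with $|w|<t$ and each clause $j$. Add the following gadgets.

1. $\mathrm{Fork}(Z;T_\emptyset,E)$, on variables $x-z-e$.
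2. For $|w|<t$ and each $j$, the three gadgets
$$\mathrm{Arrow}(T_w,U_{w,j}),\qquad \mathrm{Fork}(U_{w,j};T_{w(j,1)},U'_{w,j}),\qquad \mathrm{Fork}(U'_{w,j};T_{w(j,2)},T_{w(j,3)}).$$
So far the clusters form a tree with root $Z$.
3. For $|w|=t$, a *return chain* of Arrow gadgets from $T_w$ to $Z$ through fresh clusters. Choose its length in $\{1,\dots,\ell\}$ so that the length plus the depth of $T_w$ is divisible by $\ell$.
4. A single *conflict edge* between $T_w$ and $T_{w'}$ whenever $|w|=|w'|=t$ and the first entries in which the two words differ carry complementary literals.

The instance has polynomial size.

**A member with $z\to e$.** Orient $x\to z\to e$, all other forks outward, and the conflict edges along a fixed linear order of the words. Call this member $G_0$. Its cluster graph is acyclic, so it satisfies $\mathcal L$.

**If $\varphi$ is satisfiable, some member with $e\to z$ satisfies $\mathcal L$.** Fix a satisfying assignment and choose one true occurrence in each clause. Consider the words $w$ of length $t$ made of chosen occurrences. Call a cluster *active* if it lies on the tree path from $Z$ to such a $T_w$, or on its return chain.

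Every fork with an active center has an active end. If its other end is inactive, direct it from the inactive end to the active end. This gives $e\to z\to x$. Orient all other forks outward. No conflict edge has two active ends. Direct each toward its active end if it has one, and as in $G_0$ otherwise.

No arrow leads from an active to an inactive cluster. The arrows among inactive clusters are as in $G_0$, so they form no cycle. Among active clusters, the arrows follow the tree and the return chains. The distance from $Z$ modulo $\ell$ therefore maps the active clusters homomorphically to the cycle of length $\ell$. By (H1)–(H3), the cluster graph is in $\mathcal F$.

**If $\varphi$ is unsatisfiable, no member with $e\to z$ satisfies $\mathcal L$.** Such a member has $Z\to T_\emptyset$. Suppose that $T_w$ is reachable from $Z$ and $|w|<t$. Then for every clause $j$, some $T_{w(j,i)}$ is reachable. Two of these occurrences carry complementary literals, since otherwise $\varphi$ would be satisfiable.

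Branching in this way $t$ times gives $2^t$ reachable clusters $T_w$ with $|w|=t$, joined pairwise by conflict edges. Their return chains place them in the strong component of $Z$. This component contains a tournament on $2^{\tau-1}$ nodes, and hence $TT_\tau$. By (H2), the cluster graph is not in $\mathcal F$.

So all members satisfying $\mathcal L$ contain $z\to e$ if and only if $\varphi$ is unsatisfiable.

### C.2 Second case: for every $\tau$, some strongly connected digraph in $\mathcal F$ contains $TT_\tau$

**Constants.** Take $m$ from (H4), and $g$ from (F5) with $k=m$ and $c=8$. Let $\Sigma\in\mathcal F$ be strongly connected and contain $TT_{g^3}$. Since $\Sigma$ contains $TT_3$, it has closed walks of two consecutive lengths, so it is aperiodic. Hence there is a $\lambda\geq2$ such that every ordered pair of nodes of $\Sigma$, equal or not, is joined by a directed walk of length exactly $\lambda$. A *connector* is a path of length $\lambda$ whose interior variables form fresh singleton clusters.

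**The formula.** Replace each clause $(l_1\vee l_2\vee l_3)$ of $\varphi$ by $(l_1\vee l_2\vee y)$ and $(\neg y\vee l_3\vee z)$. Here $y$ is new for each clause, and $z$ is one new variable shared by all clauses. Add $(z\vee\neg z\vee\neg z)$ as clause $0$, and call the result $\psi$. Setting $z$ and all $y$ to true satisfies $\psi$. It is satisfiable with $z$ false if and only if $\varphi$ is satisfiable.

**Construction.** Each clause of $\psi$ receives a *block* of $g^3$ clusters, which we identify with the points of $[g]^3$. An ordered pair $(A,B)$ in a block is an *$i$-pair* if $A_i<B_i$, and $A_h>B_h$ for both $h\neq i$. Add the following gadgets. A variable written with a small letter lies in the cluster with the corresponding capital.

1. For any three clusters of a block, a triangle with one variable in each.
2. Let $(j,i)$ and $(j',i')$ carry complementary literals, with $j\neq j'$. For each $i$-pair $(A,B)$ of block $j$ and each $i'$-pair $(A',B')$ of block $j'$, add a *conflict path* $a-b-\cdots-b'-a'$. The part from $b$ to $b'$ is a connector.
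3. Let $(A^1,B^1),\dots,(A^p,B^p)$ be the $1$-pairs of block $0$. Add the *switch path*
$$s-b^1-a^1-\cdots-b^2-a^2-\cdots-b^p-a^p,$$
where $s$ is a singleton cluster and a connector joins each $a^h$ to $b^{h+1}$.

The instance has polynomial size.

**Lemma 3 (Every block selects a position).** *If a member satisfies $\mathcal L$, then in every block there are an $i$ and an $i$-pair $(A,B)$ such that the cluster graph lacks $B\to A$.*

*Proof.* Suppose that in some block $B\to A$ is present for all $i$ and all $i$-pairs $(A,B)$. A triple of two-element subsets of $[g]$ spans a box. For each $i$, exactly one $i$-pair consists of corners of this box, and every $i$-pair arises from a box. Color each box by the set of those $i$ whose pair also has the arrow $A\to B$.

By (F5), there is a subgrid, which we identify with $[m]^3$, all of whose boxes have the same color. In it consider
$$Q=(1,2,3),\qquad Q'=(2,3,1),\qquad Q''=(3,1,2).$$
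The triangle on these clusters is not a directed cycle. So one of $Q\to Q''$, $Q''\to Q'$ and $Q'\to Q$ is present. The pairs $(Q,Q'')$, $(Q'',Q')$ and $(Q',Q)$ are a $1$-pair, a $2$-pair and a $3$-pair. The common color therefore contains some $i$.

For $x\in[m]$, take the point whose $i$-th coordinate is $x$ and whose other coordinates are $m+1-x$. Any two of these $m$ points form an $i$-pair, so they are joined in both directions. This contradicts (H4). ∎

**From members to assignments.** Let a member satisfy $\mathcal L$ and contain $s\to b^1$. In each block $j$, fix a position $i(j)$ and a pair given by Lemma 3. The switch path is directed away from $s$, so all arrows $B^h\to A^h$ are present. Hence $i(0)\ne1$, and block $0$ selects $\neg z$.

No two selected literals are complementary. Otherwise the conflict path of the two fixed pairs would have both $a\to b$ and $a'\to b'$, and hence a collider. So $\psi$ is satisfiable with $z$ false.

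**From assignments to members.** Given an assignment satisfying $\psi$, choose a true position $i(j)$ in each clause. Order block $j$ by coordinate $i(j)$, breaking ties arbitrarily. Orient every edge between two clusters of the block along this order. For an $i$-pair $(A,B)$, the cluster $A$ comes first exactly when $i=i(j)$.

The triangles are then acyclic. On a conflict path, at most one of $a\to b$ and $a'\to b'$ holds. Direct the connector away from that end, or in either direction if neither holds. Direct the whole switch path toward $s$ if $i(0)=1$, and away from $s$ otherwise. This agrees with the order of block $0$. No path has a collider, so we obtain a member.

Map each block, in its order, onto the copy of $TT_{g^3}$ in $\Sigma$. Map each connector to a walk of length $\lambda$, and map $s$ to a suitable in- or out-neighbor of the image of $B^1$. This is a homomorphism from the cluster graph to $\Sigma$. By (H1), the member satisfies $\mathcal L$. It contains $b^1\to s$ if $z$ is true, and $s\to b^1$ if $z$ is false.

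The known assignment with $z$ true supplies a member satisfying $\mathcal L$. All such members contain $b^1\to s$ if and only if $\varphi$ is unsatisfiable. This completes the proof of Theorem 2. ∎

## D Proofs for confounded and cyclic clusters

### D.1 Proof of Theorem 3

Markov equivalence of MAGs can be tested in polynomial time (Ali et al., 2009). One can also pass between a member and its PAG in polynomial time (Zhang, 2008; Claassen & Bucur, 2022). So the problem is in coNP, and for hardness it suffices to construct a member.

We reduce from Betweenness (Opatrny, 1979). This NP-complete problem asks for a linear order of a finite set in which $B$ lies between $A$ and $C$ for each given triple $(A,B,C)$. Each triple is equivalent to the two conditions "$A\prec B$ or $C\prec B$" and "$B\prec A$ or $B\prec C$". We thus have conditions
$$A_j^0\prec B_j^0\quad\text{or}\quad A_j^1\prec B_j^1\qquad(j=1,\dots,q).$$

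**Construction.** The DAG $D$ has variables $X$, $Y$ and $w_j^s,v_j^s,u_j^s$ for $j\in[q]$ and $s\in\{0,1\}$. Its edges are

- $X\to Y$, $X\to w_j^s$ and $w_j^s\to Y$;
- $w_i^s\to w_j^{s'}$ for $i<j$ and all $s,s'$;
- $w_j^s\to v_j^s$, $w_j^s\to u_j^s$, $v_j^s\to u_j^s$ and $v_j^s\to Y$.

One cluster holds $X$ and all $w_j^s$, and one holds $Y$. Each element of the Betweenness instance is a further cluster, with $v_j^s\in A_j^s$ and $u_j^s\in B_j^s$.

Reversing any set of the edges $v_j^s\to u_j^s$ preserves acyclicity and the v-structures. Orienting these edges along any linear order of the elements therefore gives a consistent member. We show that $X$ fails to cause $Y$ in some consistent member if and only if the conditions can be met.

**From members to orders.** Suppose that $X$ does not cause $Y$ in a consistent member. Fix $j$. The triple $\langle w_j^0,X,w_j^1\rangle$ is an unshielded non-collider, so $X\to w_j^s$ for some $s$. The triple $\langle X,w_j^s,v_j^s\rangle$ is one as well, so $w_j^s\to v_j^s$. Since $X$ does not cause $Y$, we have $Y \ast\!\!\to v_j^s$. The unshielded non-collider $\langle Y,v_j^s,u_j^s\rangle$ now gives $v_j^s\to u_j^s$. So any topological order of the cluster graph meets condition $j$.

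**From orders to members.** Take an order that meets the conditions, and let $D'$ be the consistent DAG that it defines. For each $j$, choose $s$ with $A_j^s\prec B_j^s$, and write $c_j=w_j^s$, $d_j=w_j^{1-s}$, $v_j=v_j^s$ and $u_j=u_j^s$. Put $c_0=X$ and $d_{q+1}=Y$. Let $\Delta$ consist of all $c_j$, $v_j$ and $u_j$.

Obtain $G$ from $D'$ by making every edge that leaves $\Delta$ bidirected. The new edges are $c_i\leftrightarrow d_j$ for $0\le i<j\le q+1$, and $v_j\leftrightarrow Y$ for $j\in[q]$. Then $X$ does not cause $Y$ in $G$, and the cluster graph is still acyclic. It remains to show that $G$ is a member.

*$G$ is ancestral.* Its directed edges belong to $D'$, and none of them leaves $\Delta$. So neither end of a bidirected edge causes the other.

*$G$ is maximal.* Suppose that an inducing path joins non-adjacent vertices $\alpha$ and $\beta$. Let $\alpha'$ and $\beta'$ be their neighbors on it. By ancestrality, $\alpha'$ causes $\beta$, and $\beta'$ causes $\alpha$. If $\alpha\to\alpha'$, then $\beta'$ would cause $\beta$, which is impossible. So $\alpha\leftrightarrow\alpha'$, and likewise $\beta\leftrightarrow\beta'$. Up to symmetry there are three cases.

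- If $\alpha,\beta\in\Delta$, then $D'$ has a directed cycle through $\alpha,\alpha',\beta,\beta'$.
- If $\alpha,\beta\notin\Delta$, then $\alpha'\in\Delta$ causes a vertex outside $\Delta$ in $G$.
- If $\alpha\in\Delta$ and $\beta\notin\Delta$, then $\alpha$ causes $\beta$ in $D'$. Both lie on bidirected edges, so $(\alpha,\beta)$ is $(c_i,d_j)$ with $i<j$, or $(v_j,Y)$. These pairs are adjacent.

Each case is a contradiction.

*$G$ is equivalent to $D'$.* The arrowheads at $c_i$ come from $c_h$ and $d_h$ with $h<i$, and from $d_j$ with $j>i$. Only the last are new, and each such $d_j$ is adjacent to all the other vertices in this list. The arrowheads at $v_j$ come from the adjacent vertices $c_j$ and $Y$. So no unshielded collider is created, and none is lost.

A discriminating path in the DAG $D'$ has the form $\langle\theta,\rho,\beta,\gamma\rangle$, with $\theta\to\rho\leftarrow\beta\to\gamma$ and $\rho\to\gamma$. If $\beta$ were a collider on it in $G$, both edges at $\beta$ would have become bidirected. Then $\rho=d_j$ and $\gamma=d_{j'}$ with $j<j'$. But every parent of $d_j$ in $D'$ is adjacent to $d_{j'}$, whereas $\theta$ is not adjacent to $\gamma$. By (F2), $G$ is a member. ∎

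### D.2 Proof of Proposition 2

If $H$ has no cycle of length two, it fixes the direction of every edge between clusters. Every member with these directions has cluster graph $H$. So Meek's rules give the complete answer (Meek, 1995).

The general problem is in coNP, with a member as certificate. For hardness, take the formula $\psi$ from Appendix C.2. Use one cluster $J$, and clusters $A_j,B_j$ for each clause $j$. Let $H$ have both arrows between $A_j$ and $B_j$, and both arrows between $J$ and each other cluster. Realize every arrow of $H$, except the arrows $A_j\to B_j$, by a v-structure on fresh variables.

For each Boolean variable $x$, add an undirected path whose middle edge lies inside $J$. Read from left to right, its left part has a segment $a-b$ for each clause $j$ containing $x$, where $a\in A_j$ and $b\in B_j$. Its right part has a segment $b-a$ for each clause containing $\neg x$. Consecutive segments are separated by variables of $J$.

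Read $x$ as true if the middle edge points right. In that case the whole right part points right and supplies no arrow $A_j\to B_j$. Directing the entire path to the right supplies this arrow for every clause containing $x$. The case of a middle edge pointing left is symmetric.

Hence an orientation of the middle edges extends to a member with cluster graph $H$ exactly when it satisfies $\psi$. Such a member exists. The middle edge for $z$ points right in all such members if and only if $\varphi$ is unsatisfiable. ∎
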